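# Improved Approximations for Joint Inventory Placement, Assortment Personalization, and Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer places inventory in several warehouses, subject to warehouse capacities and product supplies. It then decides what to show each arriving customer and where to ship from. Profit depends on the product, the customer type, and the warehouse. Under the multinomial logit (MNL) choice model, Fadin, El Housni, and Topaloglu (2026) gave a 0.080-approximation for this problem. We give a randomized $(0.3-\epsilon)$-approximation that runs in polynomial time for every fixed $\epsilon>0$. It allows arbitrary capacities and supplies, and independent but non-stationary arrivals. When supplies are unlimited, we raise their MNL guarantee from 0.101 to 0.425, and under stationary arrivals from 0.199 to $1/2-\epsilon$. The main tools are a coupling that keeps virtual inventories exactly independent, and a local search over small groups of units together with their selling plans. For weakly substitutable choice models with an assortment oracle, we also remove the number of customer types from their asymptotic guarantee.

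## 1 Introduction

An online retailer with several warehouses makes three linked decisions. Before the season, it chooses where to hold each product. During the season, it chooses which products to display to each visitor, and which warehouse ships each order. Fadin, El Housni, and Topaloglu (2026) formalized these decisions as the joint inventory placement, assortment personalization, and order fulfillment problem, **PPF**. They gave the first approximation algorithms for it and asked for better constants under the MNL model. This paper improves all eight guarantees in their summary table.

**Fundamental challenges.** The known MNL guarantees multiply three losses. The fluid bound is replaced by a submodular surrogate, the surrogate is maximized approximately, and the fluid solution is converted into a policy. To avoid compounding these losses, we choose inventory and the way it will be sold at the same time. This raises two difficulties. The optimal MNL profit is not submodular in the set of available units. Also, units compete for customers, so their availabilities become dependent over time.

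### 1.1 Our Contributions

Let $n$, $m$, and $L$ be the numbers of products, customer types, and warehouses. Let $K^{\min}$ be the smallest capacity, let $C_{\min}$ be the smallest supply, and put
$$\delta=\max\left\{\sqrt{n/K^{\min}},\ \sqrt{L/C_{\min}}\right\}.$$

**Table 1: Guarantees of Fadin et al. (2026) → guarantees in this paper.**

| Arrivals | Constraints | General choice model | MNL |
|---|---|---|---|
| Stationary | WH | $1-2\delta\to 1-\delta$ | $0.199\to 0.5-\epsilon$ |
| Stationary | WH+SPL | $1-2\delta\to 1-\delta$ | $0.158\to 0.3-\epsilon$ |
| Non-stationary | WH | $1-2\sqrt m\,\delta\to 1-\delta$ | $0.101\to 0.425$ |
| Non-stationary | WH+SPL | $1-2\sqrt m\,\delta\to 1-\delta$ | $0.080\to 0.3-\epsilon$ |

WH means warehouse capacities only, so $C_{\min}=\infty$. WH+SPL adds product supplies. The general choice column assumes weak substitutability and an assortment oracle. Our guarantees hold in expectation, with $\epsilon$ treated as a constant in the running time.

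**Comparison to prior work.** We know of no other improvement of these guarantees for PPF. For one warehouse and profits that depend only on the product, the best MNL factor we know is $\frac12(1-1/\mathrm e)-\epsilon\approx0.316$, due to Sun, Udwani, and Shen (2025). Our factor 0.425 improves it in a more general model. With one warehouse and one period, El Housni and Hennebelle (2026) obtain $1/2$. We match this up to $\epsilon$ for any network and horizon, provided arrivals are stationary and supplies are unlimited.

**Independent virtual inventories (Section 3).** We group units into blocks, each with its own virtual inventory. If sales probabilities obey an explicit bound, the blocks can evolve independently without any unit being oversold.

**General choice models (Section 4).** We combine the stationary stocking plan of Fadin et al. with the admission rule of Alaei (2014). The same stock then suffices for non-stationary arrivals.

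**MNL with capacities and supplies (Section 5).** This is the main result. A local search inserts small blocks together with their selling plans. It is guided by a potential designed so that one inequality accounts for the losses from local search, substitution, and stock-outs.

**MNL with unlimited supplies (Section 6).** Here we round a time-indexed linear program, independently for each storage slot.

### 1.2 Related Literature

Bai et al. (2025) introduced the single-warehouse problem. Feldman, Huang, and Zhang (2026) reduce it, under general substitutable choice, to the one-period customization problem of El Housni and Topaloglu (2023). Under MNL, that one-period problem is NP-hard to approximate beyond $1-1/\mathrm e$ (El Housni and Topaloglu, 2023). Udwani (2025) gave a $(1/2-\epsilon)$-approximation for it.

Several of our tools come from earlier work.

- Letting resources propose to customers, and discarding unsold resources to control dependence, is an idea of Braverman, Derakhshan, and Molina Lovett (2022) in online matching.
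- Our coupling applies the polymatroid description of implementable allocations (Border, 1991; Alaei et al., 2012).
- The exchanges in Section 5 follow Lee, Sviridenko, and Vondrák (2010). Searching on an auxiliary potential is known as non-oblivious local search; see Filmus and Ward (2014).
- The program in Section 6 uses the availability constraint of Papadimitriou et al. (2021).
- Lemma 6.2 extends the factor-two correlation gap for MNL (Ahmadnejadsaein and El Housni, 2025; El Housni and Hennebelle, 2026). It allows several units of one product and random thinning.

### 1.3 Outline

Section 2 states the model, and Section 3 develops the policy used for MNL. Sections 4–6 prove the guarantees, and Section 7 concludes. Technical proofs appear in the appendices.

## 2 Problem Formulation

We use the model of Fadin et al. (2026). There are products $i\in\mathcal N$, customer types $j\in\mathcal M$, warehouses $\ell\in\mathcal L$, and periods $t=1,\dots,T$. The firm first chooses nonnegative integer stocks $c_i^\ell$ satisfying
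$$\sum_i c_i^\ell\le K^\ell\quad\forall\ell,\qquad\qquad \sum_\ell c_i^\ell\le C_i\quad\forall i. \tag{1}$$
Capacities and supplies are positive integers, and supplies may be infinite.

At most one customer arrives per period, independently across periods. Type $j$ arrives in period $t$ with probability $\lambda_{jt}$. Arrivals are *stationary* if $\lambda_{jt}$ does not depend on $t$.

The firm sees the type and offers a set $S$ of products, each assigned to a warehouse that has it in stock. The customer buys product $i$ with probability $\phi_{ij}(S)$. A sale from warehouse $\ell$ consumes one unit there and earns $r_{ij}^\ell$, which may be negative. We write $\mathrm{OPT}$ for the largest expected profit over all placements and policies. Allowing randomized, history-dependent policies does not change this value.

In Section 4 we assume *weak substitutability*: adding a product to an assortment never raises the purchase probability of another product. There we also assume a polynomial-time oracle for single-customer assortment optimization. Elsewhere we assume the MNL model,
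$$\phi_{ij}(S)=\frac{v_{ij}}{1+\sum_{i'\in S}v_{i'j}}\quad(i\in S),\qquad\text{and write}\qquad q_{ij}=\frac{v_{ij}}{1+v_{ij}}.$$

Polynomial time means polynomial in $n,m,L,T$ and the encoding length of the data. Expectations include the algorithm's own randomness. Every placement we produce satisfies (1), and our policies offer only products they can ship.

## 3 Assortment and Fulfillment Policies with Independent Virtual Inventories

We distinguish individual units. A unit $e$ of product $i$ at warehouse $\ell$ has $r_{ej}=r_{ij}^\ell$ and $q_{ej}=q_{ij}$. For a nonnegative vector $s$ indexed by units, let $s(A)$ be its sum over a set $A$, let $|s|$ be its total, and let $s[i]$ be its total on product $i$. We write $s|_A$ for $s$ with the coordinates outside $A$ set to zero. The same notation applies to vectors indexed by products or by product–warehouse pairs.

### 3.1 Sales Vectors

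The *sales vector* of a randomized offer lists the probability that each unit is sold. Define
$$P_j=\{s\ge0:\ s[i]\le v_{ij}(1-|s|)\ \ \forall i\}.$$
This set is convex and down-closed. Its members satisfy $|s|<1$ and $s[i]\le q_{ij}$. The next lemma is the standard sales-based description of MNL (Topaloglu, 2013; Gallego, Ratliff, and Shebalov, 2015). Appendix A gives a proof.

**Lemma 3.1.** *Every sales vector for a type-$j$ customer lies in $P_j$. Every vector in $P_j$ supported on in-stock units can be implemented in polynomial time.*

We will also use *fictitious sales*. Given $0\le\bar s\le s\in P_j$, implement $\bar s$. If nothing is bought, record unit $e$ as sold with probability $(s_e-\bar s_e)/(1-|\bar s|)$. The recorded outcome then has distribution $s$.

### 3.2 Blocks and Proposals

Consider disjoint sets of units, called *blocks*. Each unit is either *stocked* or a *phantom*, which exists only in simulation. Block $B$ has a *virtual inventory* $X\subseteq B$, initially equal to $B$.

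When a block runs alone, it behaves as follows in period $t$. Using only its own state and randomness, it announces a *proposal* $y_j\ge0$ for every type $j$. The proposal is supported on $X$ and has $|y_j|\le1$. The block then removes at most one unit from $X$, choosing $e$ with probability $d_e=\sum_j\lambda_{jt}y_{ej}$.

If the blocks run independently, the set $D$ of removed units satisfies
$$h(A):=\mathbb P(D\cap A\ne\varnothing)=1-\prod_B\bigl(1-d(A\cap B)\bigr)\ \ge\ 1-\exp(-d(A)). \tag{2}$$

Let $Y_{jt}$ collect the proposals of all *stocked* units to type $j$ in period $t$. Vectors $s_{jt}\in P_j$, $j\in\mathcal M$, supported on stocked units are *safe* if
$$\sum_j\lambda_{jt}s_{jt}(A)\le h(A)\qquad\forall A. \tag{3}$$
By (2) and concavity, a sufficient condition is
$$s_{jt}(A)\le1-\exp(-Y_{jt}(A))\qquad\forall j,\ \forall A. \tag{4}$$

---
**Policy 1: Virtual Inventory Policy.** In each period $t$:

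1. Collect the proposals and choose safe vectors $s_{jt}$.
2. If type $j$ arrives, implement $s_{jt}$.
3. Use Lemma 3.3 to draw a set $D$ that contains the unit sold, if there is one. Remove $D$ from the virtual inventories.
---

**Theorem 3.2.** *Policy 1 never offers an unavailable unit. Its virtual inventories and proposals have the same joint law as when the blocks run alone and independently. Its expected profit is $\sum_{t,j}\lambda_{jt}\mathbb E[r_j\cdot s_{jt}]$.*

### 3.3 Proof of Theorem 3.2

**Lemma 3.3 (Coupling).** *Let $\xi$ equal unit $e$ with probability $s_e$, and be empty otherwise. Suppose $s(A)\le h(A)$ for all $A$. After observing $\xi$, we can sample in polynomial time a set $D$ that contains $\xi$ and whose unconditional law is the product law in (2).*

*Proof.* The function $h$ is monotone and submodular, with $h(\varnothing)=0$. By Edmonds (1970), every vertex of $\{s\ge0:s(A)\le h(A)\ \forall A\}$ arises from a list $e_1,\dots,e_k$ of distinct units. Its coordinate $e_a$ equals
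$$h(\{e_1,\dots,e_a\})-h(\{e_1,\dots,e_{a-1}\}),$$
and its unlisted coordinates vanish. This difference is the probability that $e_a$ is the first listed unit in $D$.

We can write $s$ as a convex combination of such vertices in polynomial time (Grötschel, Lovász, and Schrijver, 1988). Draw a list from this combination and, independently, draw $D$ from the product law. Let $\xi'$ be the first listed unit in $D$, or empty if there is none. Then $\xi'$ has the law of $\xi$.

It therefore suffices to sample the list and $D$ conditionally on $\xi'$ taking the observed value of $\xi$. Given the list, this event is an intersection of events on separate blocks. So we can draw the list by Bayes' rule and then draw $D$ block by block. ∎

Now condition on the past and on the current proposals. The unit sold has distribution $\sum_j\lambda_{jt}s_{jt}$, so by (3) and the lemma, the removals have the product law. Induction on $t$ gives the claim about joint laws.

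A sold unit always leaves its virtual inventory. By (3), only units with $d_e>0$ can be sold, and these are still in virtual inventory, hence unsold. Finally, $s_{jt}$ is chosen before the arrival, which gives the profit formula. ∎

## 4 Approximation Algorithm for PPF Under a General Choice Model

**Theorem 4.1.** *Assume weak substitutability, an assortment oracle, and $\delta<1$. For stationary or non-stationary arrivals, a $(1-\delta)$-approximation for PPF can be computed in polynomial time.*

### 4.1 A Fluid Relaxation

Let $\tau_j=\sum_t\lambda_{jt}$, and delete types with $\tau_j=0$. The fluid relaxation maximizes $\sum_{i,j,\ell}r_{ij}^\ell y_{ij}^\ell$ over $c,w,y\ge0$, subject to (1) and
$$\sum_jy_{ij}^\ell\le c_i^\ell,\qquad \sum_\ell y_{ij}^\ell\le\sum_S\phi_{ij}(S)w_j(S),\qquad \sum_Sw_j(S)=\tau_j.$$
It is solvable in polynomial time with the oracle, and its value $\mathrm{LP}^*$ is at least $\mathrm{OPT}$ (Fadin et al., 2026, Section 4.1). Let $(c^*,w^*,y^*)$ be an optimal solution.

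We use the following result of Feng, Niazadeh, and Saberi, as stated in Lemma 6.1 of Fadin et al. (2026).

**Lemma 4.2.** *Assume weak substitutability. Given an efficiently samplable random assortment and a set $\hat S$, we can efficiently sample a subset of $\hat S$ under which every product of $\hat S$ has its original purchase probability.*

### 4.2 Proof of Theorem 4.1

**Choosing the stocking and dynamic policy.** Let $\gamma=1-\delta$, and stock $\hat c_i^\ell=\lfloor\gamma c_i^{*\ell}+1/\delta\rfloor$. This placement satisfies (1), because $n/\delta\le\delta K^{\min}$ and $L/\delta\le\delta C_{\min}$.

The next lemma is Alaei's (2014) "magician" rule, in a form that allows spare stock. It is proved in Appendix B.

**Lemma 4.3.** *Let $\beta_t\in[0,1]$ and $\sum_t\beta_t\le c$. A counter starts at $N_1=0$ and increases by one in period $t$ with probability $\beta_ta_t(N_t)$. We can efficiently compute $a_t(x)\in[0,1]$ so that $\mathbb E[a_t(N_t)]=\gamma$ for every $t$, and $a_t(x)=0$ whenever $x+1>\gamma c+1/\delta$.*

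Apply the lemma to each pair $(i,\ell)$, with $c=c_i^{*\ell}$ and $\beta_t=\sum_j\lambda_{jt}y_{ij}^{*\ell}/\tau_j$. The counter records the pair's sales.

---
**Policy 2: Fluid Admission Policy.** When type $j$ arrives in period $t$:

1. For each product $i$, select warehouse $\ell$ with probability $y_{ij}^{*\ell}/\sum_S\phi_{ij}(S)w_j^*(S)$, reading $0/0$ as $0$. Select none with the remaining probability.
2. Admit the product with the probability $a_t(N_t)$ belonging to the selected pair.
3. Apply Lemma 4.2 to the distribution $w_j^*/\tau_j$ and the admitted set. Ship any purchase from the selected warehouse.
---

**Performance analysis.** Given the past, pair $(i,\ell)$ sells to type $j$ in period $t$ with probability $a_t(N_t)\lambda_{jt}y_{ij}^{*\ell}/\tau_j$. Its counter therefore evolves as in Lemma 4.3, and the pair is admitted only while $N_t<\hat c_i^\ell$. Its expected sales to type $j$ equal $\gamma y_{ij}^{*\ell}$. The expected profit is $\gamma\,\mathrm{LP}^*\ge(1-\delta)\mathrm{OPT}$. ∎

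## 5 Constant Factor Approximation for PPF Under the MNL Choice Model

**Theorem 5.1 (Main Result).** *For every fixed $\epsilon>0$, PPF under the MNL model has a randomized polynomial-time $(3/10-\epsilon)$-approximation. This holds for arbitrary warehouse capacities, product supplies, and arrival probabilities $\lambda_{jt}$.*

We run Policy 1, taking $s_{jt}$ to be an optimal solution of the following linear program at $Y=Y_{jt}$:
$$R_j(Y)=\max\left\{r_j\cdot s:\ s\in P_j,\ \ s\le\tfrac35Y,\ \ |s|\le\tfrac23\right\}. \tag{5}$$
The function $1-\exp(-x)$ is concave and increasing. It exceeds $2/3$ at $x=10/9$, since $10/9>\ln3$. Hence $\min\{3x/5,\,2/3\}\le1-\exp(-x)$ for all $x\ge0$, and (4) holds. It remains to choose the blocks and their proposals.

### 5.1 A DR-Submodular Potential

Fix a type $j$ and drop it from the notation. Set
$$\alpha=\frac{11}9,\qquad g(V)=\frac{\alpha V}{\alpha+V},\qquad H(z)=\min_{I\subseteq\mathcal N}\bigl\{g(v(I))+z(I^c)\bigr\}\quad(z\in\mathbb R_+^{\mathcal N}).$$
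For a vector $Y$ on units, let $Y_i^\theta$ be the total of $Y_e$ over the units of product $i$ with $r_e>\theta$. The potential is
$$\Phi(Y)=\int_0^\infty H(Y^\theta)\,d\theta .$$
Its basic properties are proved in Appendix C.

**Lemma 5.2.** *The function $\Phi$ is nondecreasing, computable in polynomial time, and satisfies*
$$\Phi(0)=0,\qquad \Phi(Y)\le2\sum_iq_i\max_\ell(r_i^\ell)^+.$$
*It is also DR-submodular: $\Phi(Y+y)-\Phi(Y)$ is nonincreasing in $Y$ for every $y\ge0$.*

Local search will make $\Phi(Y+y)$ at most about $2\Phi(Y)$ on average, where $y$ is the sales vector of a near-optimal policy. The next lemma turns this into a bound on profit.

**Lemma 5.3.** *For all $Y\ge0$ and $y\in P$,*
$$r\cdot y+2\Phi(Y)-\Phi(Y+y)\le\tfrac{10}3R(Y).$$

We first prove a scalar inequality.

**Claim 5.4.** *For all $V,W\ge0$ and $\sigma\in(0,1]$,*
$$\min\{\sigma V,1-\sigma\}-g(V)+g(\min\{V,W\})+g(W)\le(1+\sigma)W.$$

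*Proof.* If $V\le W$, the left side is at most $\sigma W+g(W)\le(1+\sigma)W$.

On $V\ge W$, the left side is convex in $V$ up to $V_0=(1-\sigma)/\sigma$ and decreasing afterwards. So only the case $V=V_0\ge W$ remains, where we need
$$2g(W)-(1+\sigma)W\le g(V_0)-(1-\sigma)=\frac{(\alpha-1)(1-\sigma)^2}{1+(\alpha-1)\sigma}.$$
Write $g(W)=\alpha-\alpha^2/(\alpha+W)$. The AM–GM inequality gives
$$2g(W)-(1+\sigma)W\le\alpha\bigl(\sqrt2-\sqrt{1+\sigma}\bigr)^2=\frac{\alpha(1-\sigma)^2}{3+\sigma+2\sqrt{2+2\sigma}}.$$
It thus suffices that $\frac{\alpha}{\alpha-1}+\alpha\sigma\le3+\sigma+2\sqrt{2+2\sigma}$. For $\alpha=11/9$, this follows from $\frac52+\frac29<2\sqrt2$. ∎

*Proof of Lemma 5.3.* Let $\sigma=1-|y|$. Fix $\theta\ge0$, and write $z=Y^\theta$ and $w=y^\theta$. Since $y\in P$, we have $w(I)\le\min\{\sigma v(I),1-\sigma\}$ for every $I$. Define
$$G_\theta=|w|+2H(z)-H(z+w).$$
Because $H$ is nondecreasing and at most $\alpha$, we have $G_\theta\le1-\sigma+\alpha$.

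For a second bound, let $I$ attain $H(z+w)$ and let $J\subseteq\mathcal N$ be arbitrary. Bound one copy of $H(z)$ using $J$ and the other using $I\cap J$:
$$2H(z)\le g(v(J))+g(v(I\cap J))+z(I^c)+2z(J^c).$$
Claim 5.4, with $V=v(I)$ and $W=v(J)$, now gives
$$G_\theta\le w(I)-g(v(I))+g(v(I\cap J))+g(v(J))+2z(J^c)\le(1+\sigma)v(J)+2z(J^c).$$
Minimizing over $J$ and combining the two bounds,
$$G_\theta\le\min\Bigl\{1-\sigma+\alpha,\ \sum_i\min\{2Y_i^\theta,\ (1+\sigma)v_i\}\Bigr\}. \tag{6}$$

Next, build a vector $\bar s$ greedily from zero. Take the units of positive profit in decreasing order of profit, and raise each coordinate as far as the constraints
$$\bar s\le2Y,\qquad \bar s[i]\le(1+\sigma)v_i,\qquad |\bar s|\le1-\sigma+\alpha$$
allow. For every $\theta\ge0$, the total $|\bar s^\theta|$ equals the right side of (6). Since $r\cdot y\le\int_0^\infty|y^\theta|\,d\theta$, integrating (6) yields
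$$r\cdot y+2\Phi(Y)-\Phi(Y+y)\le r\cdot\bar s.$$

Finally, $s=\frac3{10}\bar s$ is feasible in (5). Indeed, $s\le\frac35Y$ and $|s|\le\frac23-\frac3{10}\sigma$. Therefore $s[i]\le\frac3{10}(1+\sigma)v_i\le(1-|s|)v_i$. ∎

### 5.2 The Algorithm for Theorem 5.1

Let $\mu=\max_{i,j,\ell,t}\lambda_{jt}q_{ij}r_{ij}^\ell$. If $\mu\le0$, then $\mathrm{OPT}=0$, so assume $\mu>0$. Stocking one unit and offering it once shows that $\mu\le\mathrm{OPT}$. Take $\epsilon<1/4$ and set
$$p=\lceil1/\epsilon\rceil,\qquad \nu=\lceil nmT/\epsilon\rceil,\qquad \eta=\frac{\epsilon\mu}{nLT}.$$

A *grid vector* for type $j$ has $y_e\in\{0,q_{ej}/\nu,2q_{ej}/\nu,\dots,q_{ej}\}$ for every $e$, and $|y|\le1$. A *plan* for a block $B$ is a table. For each period $t$, set $X\subseteq B$, and type $j$, it gives a grid vector supported on $X$, which serves as the proposal.

A *configuration* consists of blocks with plans, and a set $M$ of stocked units that satisfies (1). Its potential is
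$$\Psi=\sum_{t,j}\lambda_{jt}\,\mathbb E[\Phi_j(Y_{jt})].$$

A *move* turns a set $Q\subseteq M$ of at most $2p$ units into phantoms, and adds a block of at most $p$ new stocked units with any plan. The result must satisfy (1). Phantoms continue to be simulated, so a move does not change the law of the proposals of the remaining units.

The algorithm starts from the empty configuration and makes improving moves. It then stocks $M$ and runs Policy 1 with (5). Appendix D shows how to find moves by sampling and dynamic programming, and proves the following.

**Lemma 5.5.** *In polynomial time, we can compute a configuration such that, with probability at least $1-\epsilon$, no move increases $\Psi$ by more than $\eta$.*

### 5.3 Proof of Theorem 5.1

Suppose the event of Lemma 5.5 occurs. By Theorem 3.2, our expected profit is $\mathrm{ALG}=\sum_{t,j}\lambda_{jt}\mathbb E[R_j(Y_{jt})]$.

**A benchmark on the grid.** Take an optimal placement with every $c_i^\ell\le T$, and an optimal deterministic policy. Let $O$ be its set of units, regarded as new units, so that $|O|\le nLT$. Each sales vector of this policy has at most $n$ nonzero coordinates.

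Round these vectors down to the grid, and use fictitious sales to keep simulating the original policy. This loses at most $nmT\mu/\nu\le\epsilon\,\mathrm{OPT}$. Let $y_{jt}^*\in P_j$ be the random vector that the rounded policy would use for type $j$ in period $t$. Then
$$\sum_{t,j}\lambda_{jt}\,\mathbb E[r_j\cdot y_{jt}^*]\ge(1-\epsilon)\mathrm{OPT}. \tag{7}$$
Let $X_t^*$ be the set of its units that are physically unsold at the start of period $t$. We take this run to be independent of our blocks.

**Imitating the benchmark within a block.** For $B\subseteq O$, consider the following randomized plan. In period $t$ and state $X$, draw the proposal for type $j$ from the conditional law of $y_{jt}^*|_B$ given $X_t^*\cap B=X$.

The probability that this block removes $e$ equals the conditional probability that the benchmark sells $e$. By induction on $t$, the block's state has the law of $X_t^*\cap B$. Hence its proposal has the law of $y_{jt}^*|_B$. Drawing all table entries in advance expresses this plan as a mixture of deterministic plans. So a move that uses it also gains at most $\eta$.

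**Combining moves.** The following exchange lemma is proved in Appendix E.

**Lemma 5.6.** *There is a family of nonempty sets $B\subseteq O$, with weights $\omega_B\ge0$ and sets $Q_B\subseteq M$, such that:*

1. *$|B|\le p$, $|Q_B|\le2p$, and $(M\setminus Q_B)\cup B$ satisfies (1);*
2. *each unit of $O$ lies in sets $B$ of total weight $1$;*
3. *each unit of $M$ lies in sets $Q_B$ of total weight at most $1+1/p$.*

Fix $j$, $t$, and a realization. For $S\subseteq M\cup O$, let $\Gamma(S)=\Phi_j((Y_{jt}+y_{jt}^*)|_S)$. By Lemma 5.2, $\Gamma$ is monotone and submodular.

Order the units of $M$ first and those of $O$ afterwards. Let $\zeta_e\ge0$ be the marginal value of $e$ given its predecessors. Submodularity gives
$$\Gamma((M\setminus Q_B)\cup B)-\Gamma(M)\ge\zeta(B)-\zeta(Q_B).$$
We have $\zeta(M)=\Gamma(M)$ and $\zeta(O)=\Gamma(M\cup O)-\Gamma(M)$. Lemma 5.6 therefore implies
$$\sum_B\omega_B\bigl[\Gamma((M\setminus Q_B)\cup B)-\Gamma(M)\bigr]\ge\Gamma(M\cup O)-(2+1/p)\,\Gamma(M).$$

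Take expectations, multiply by $\lambda_{jt}$, and sum over $j$ and $t$. Each bracket becomes the gain from withdrawing $Q_B$ and adding $B$ with the imitating plan. Each such gain is at most $\eta$, and $\sum_B\omega_B\le|O|$. Hence
$$\sum_{t,j}\lambda_{jt}\,\mathbb E\bigl[\Phi_j(Y_{jt}+y_{jt}^*)-2\Phi_j(Y_{jt})\bigr]\le\epsilon\Psi+\epsilon\,\mathrm{OPT}. \tag{8}$$

**Deriving the guarantee.** Lemma 5.3 with $y=0$ gives $\Psi\le\frac{10}3\mathrm{ALG}$. Lemma 5.3 with $y=y_{jt}^*$, together with (7) and (8), then gives
$$(1-\epsilon)\mathrm{OPT}\le\tfrac{10}3(1+\epsilon)\mathrm{ALG}+\epsilon\,\mathrm{OPT}.$$
If the event of Lemma 5.5 fails, the expected profit is still nonnegative. The overall ratio is thus at least
$$\frac3{10}\cdot\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon}\ \ge\ \frac3{10}(1-4\epsilon).$$
Rescaling $\epsilon$ completes the proof. ∎

## 6 Stronger MNL Guarantees Under Unlimited Product Supplies

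Let $\Lambda=\max_t\sum_j\lambda_{jt}$. We may assume $\Lambda\in(0,1]$.

**Theorem 6.1.** *Consider PPF under the MNL model with unlimited product supplies.*

*(a) There is a randomized polynomial-time $\max\{\frac{17}{40},\ \frac12-\frac{\Lambda^2}8\}$-approximation.*

*(b) If arrivals are stationary, there is a randomized polynomial-time $(\frac12-\epsilon)$-approximation for every fixed $\epsilon>0$.*

### 6.1 A Time-Indexed Relaxation and Its Rounding

No pair needs more than $T$ units, so we may assume $K^\ell\le nT$. Consider maximizing $\sum_{t,j}\lambda_{jt}\,r_j\cdot u_{jt}$ over $c,x,u\ge0$, subject to
$$\sum_ic_i^\ell\le K^\ell,\qquad x_{it}^\ell=c_i^\ell-\sum_{t'<t}\sum_j\lambda_{jt'}u_{ijt'}^\ell,\qquad u_{ijt}^\ell\le q_{ij}x_{it}^\ell,\qquad u_{jt}\in P_j. \tag{9}$$

This program bounds $\mathrm{OPT}$ from above. To see this, let $x_{it}^\ell$ be the expected remaining stock under an optimal policy. Let $u_{jt}$ be its expected sales vector, given that type $j$ arrives in period $t$. The third constraint holds because a sale requires positive stock, and the stock is independent of the current arrival.

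Fix an optimal solution of (9), and let $\kappa_{ej}=\min\{\Lambda q_{ej}/2,\ 3/8\}$.

---
**Policy 3: Independent Slot Policy.**

1. Each of the $K^\ell$ slots of warehouse $\ell$ independently receives product $i$ with probability $c_i^\ell/K^\ell$. It stays empty with the remaining probability. Each stocked unit forms its own block.
2. In period $t$, a unit of pair $(i,\ell)$ that is still in virtual inventory *volunteers* for type $j$ with probability $u_{ijt}^\ell/(q_{ij}x_{it}^\ell)$, reading $0/0$ as $0$. It proposes $q_{ij}$ if it volunteers, and $0$ otherwise.
3. Run Policy 1. Let $s_{jt}$ maximize $r_j\cdot s$ over the vectors $s\in P_j$ that are supported on the volunteers for $j$ and satisfy, for every set $A$ of these volunteers,
$$s(A)\le1-\prod_{e\in A}\bigl(1-(1-\kappa_{ej})q_{ej}\bigr). \tag{10}$$
---

The right side of (10) is submodular, so Step 3 takes polynomial time by the ellipsoid method.

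To check safety, let $b_e=(1-\kappa_{ej})q_{ej}$. For $z\in[0,1]$ we have $1-\exp(-z)\ge z\max\{1-z/2,\,5/8\}$. Hence $\Lambda b_e\le1-\exp(-\Lambda q_{ej})$. The function $z\mapsto1-\prod_e(1-zb_e)$ is concave on $[0,1]$, so
$$\Lambda\,s_{jt}(A)\le1-\prod_{e\in A}(1-\Lambda b_e)\le1-\exp(-\Lambda Y_{jt}(A)).$$
The outer inequality extends to all sets $A$, since non-volunteers contribute to neither side. Jensen's inequality with weights $\lambda_{jt}/\Lambda$, together with (2), gives (3).

By Theorem 3.2, the slots evolve independently. By induction on $t$, a slot of warehouse $\ell$ holds product $i$ in virtual inventory with probability $x_{it}^\ell/K^\ell$. Consequently,
$$q_{ij}\cdot\mathbb E\bigl[\text{number of volunteers of pair }(i,\ell)\text{ for }(j,t)\bigr]=u_{ijt}^\ell. \tag{11}$$

### 6.2 Proof of Theorem 6.1(a)

Fix $j$ and $t$, and drop them from the notation. For a set $U$ of units, let $r_i(U)$ be the best profit among its units of product $i$, or $-\infty$ if it has none. Let $f(U)\ge0$ be the unique solution of
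$$f=\sum_iv_i\,(r_i(U)-f)^+. \tag{12}$$
The function $f$ is nondecreasing in $U$. Offering the products with $r_i(U)>f(U)$, each from its best unit, earns exactly $f(U)$. The sales vector of this offer satisfies
$$s(A)\le1-\frac1{1+\sum_{e\in A\cap U}v_e}\le1-\prod_{e\in A\cap U}(1-q_e),$$
where $v_e$ is the weight of the product of $e$.

For $0\le\rho\le2/\Lambda$, obtain $U$ from the volunteers by dropping each one independently with probability $\rho\kappa_e\le q_e$. Let $F(\rho)=\mathbb E[f(U)]$. Averaging the sales vector above over the drops at $\rho=1$ gives a vector that satisfies (10). So Policy 3 earns at least $F(1)$ from this customer.

**Lemma 6.2.** *For $0\le\rho\le2/\Lambda$, we have $r\cdot u\le2F(\rho)-\rho F'(\rho)$. Also, $r\cdot u\le5F(2)$.*

*Proof.* Define the price $\pi_i(U)=\max\{f(U),r_i(U)\}$, which is nondecreasing in $U$. Since $u\in P$, equation (12) gives
$$\sum_iu[i]\,\pi_i(U)=|u|f(U)+\sum_iu[i]\,(r_i(U)-f(U))^+\le f(U). \tag{13}$$

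Consider a slot $e$ that volunteers with product $i$, and let $W=U\setminus\{e\}$. Define
$$\Delta_e=f(W\cup\{e\})-f(W),\qquad a_e=v_i\bigl(r_e-f(W\cup\{e\})\bigr)\,\mathbf 1\{r_e>\pi_i(W)\}.$$
Slots that do not volunteer contribute zero to all sums below. We claim that
$$0\le\Delta_e\le a_e,\qquad q_e\bigl(r_e-\pi_i(W)\bigr)\le(1-q_e)a_e+q_e\Delta_e. \tag{14}$$

If $r_e\le\pi_i(W)$, then $f(W)$ still solves (12) after $e$ is added. So $\Delta_e=a_e=0$, and (14) holds.

If $r_e>\pi_i(W)$, evaluate the right side of (12) for $W\cup\{e\}$ at the point $r_e$. The result is at most $f(W)<r_e$, so $f(W\cup\{e\})<r_e$. Thus $a_e$ is the $i$-th term of (12) for $W\cup\{e\}$. The other terms sum to at most $f(W)$, which gives $\Delta_e\le a_e$. Since $q_e=(1-q_e)v_i$, we also have $q_e(r_e-f(W))=(1-q_e)a_e+q_e\Delta_e$. This proves (14).

The set $W$ is independent of slot $e$, and $\pi_i(W)\le\pi_i(U)$. Sum (14) over the slots, take expectations, and use (11) and (13):
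$$r\cdot u-F(\rho)\le\sum_e\mathbb E\bigl[(1-q_e)a_e+q_e\Delta_e\bigr]. \tag{15}$$

For each product, at most one unit of $U$ has $a_e>0$, and that value is the product's term in (12). Hence $\sum_{e\in U}a_e\le f(U)$. The value $a_e$ does not depend on whether $e$ is dropped. Also, given the volunteers, $\mathbb E[f(U)]$ is multilinear in the drop probabilities. Therefore
$$\sum_e\mathbb E[(1-\rho\kappa_e)a_e]\le F(\rho),\qquad \sum_e\mathbb E[\kappa_e\Delta_e]=-F'(\rho). \tag{16}$$

Because $\Delta_e\le a_e$ and $\rho\kappa_e\le q_e$, replacing $q_e$ by $\rho\kappa_e$ can only increase the right side of (15). The first claim now follows from (16).

At $\rho=2$, we have $1-2\kappa_e\ge1/4$. The right side of (15) is then at most $\sum_e\mathbb E[a_e]\le4F(2)$, which is the second claim. ∎

The first claim says that $\bigl(\frac12r\cdot u-F(\rho)\bigr)/\rho^2$ is nondecreasing. So for $1\le\rho\le2/\Lambda$,
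$$F(1)\ge\frac12\Bigl(1-\frac1{\rho^2}\Bigr)\,r\cdot u+\frac{F(\rho)}{\rho^2}.$$
Taking $\rho=2/\Lambda$ gives the factor $\frac12-\frac{\Lambda^2}8$. Taking $\rho=2$ gives $\frac38+\frac1{20}=\frac{17}{40}$. Summing over $j$ and $t$ with weights $\lambda_{jt}$ proves part (a). ∎

### 6.3 Proof of Theorem 6.1(b)

Let $\epsilon<1/6$. We treat horizons above and below a constant $T_0(\epsilon)$ separately.

**Long horizons.** Let $k=\lceil1/\epsilon\rceil$. Form an auxiliary instance with $k\lfloor(1-\epsilon)T\rfloor$ periods and arrival probabilities $\lambda_j/k$, so that its parameter $\Lambda$ is at most $\epsilon$. Equivalently, each auxiliary period is *open* with probability $1/k$, and an open period behaves like an original one.

Let $N$ be the number of open periods, and let $T_1=\lceil(1-2\epsilon)T\rceil$. By Chernoff bounds, we can choose $T_0(\epsilon)$ so that for all $T\ge T_0(\epsilon)$,
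$$\mathbb P(N<T_1)\le\epsilon,\qquad \mathbb E[(N-T)^+]\le\epsilon.$$

Take an optimal policy for the original instance. Using fictitious sales, we may assume it never sells at a loss. Choose $T_1$ of its periods uniformly at random. Play these against successive open periods, and simulate the rest. The run is independent of both $N$ and the chosen set. So the auxiliary optimum is at least $(1-\epsilon)(T_1/T)\mathrm{OPT}\ge(1-3\epsilon)\mathrm{OPT}$.

Now apply part (a) to the auxiliary instance. Generate the open periods internally, and use the real periods for the first $T$ of them. Each further open period would have earned at most $\mathrm{OPT}$ in conditional expectation. Omitting them loses at most $\epsilon\,\mathrm{OPT}$. The resulting ratio is at least
$$\Bigl(\frac12-\frac{\epsilon^2}8\Bigr)(1-3\epsilon)-\epsilon\ \ge\ \frac12-3\epsilon.$$

**Short horizons.** Suppose $T<T_0(\epsilon)$. Treat the absence of a customer as a type with zero weights. There are then polynomially many type histories $\mathbf j=(j_1,\dots,j_t)$. Keep the capacity constraints of (9), and replace the others by
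$$x(\mathbf j)=c-\sum_{t'<t}u(j_1,\dots,j_{t'})\ge0,\qquad u_i^\ell(\mathbf j)\le q_{ij_t}x_i^\ell(\mathbf j),\qquad u(\mathbf j)\in P_{j_t}.$$
Maximize $\sum_{\mathbf j}\mathbb P(\mathbf j)\,r_{j_t}\cdot u(\mathbf j)$. The conditional expected stocks and sales of an optimal policy are feasible, so the value is at least $\mathrm{OPT}$.

Run Policy 3 with $\kappa=0$. In period $t$, first observe $j_t$, and then treat it as a type that arrives with probability one. In this case (10) is exactly the safety condition (3). Conditional on the whole type sequence, the slots are independent and (11) holds. Lemma 6.2 at $\rho=0$ shows that period $t$ earns at least $\frac12r_{j_t}\cdot u(\mathbf j)$. Averaging over histories gives the ratio $1/2$.

Rescaling $\epsilon$ proves part (b). ∎

## 7 Conclusion

Choosing units together with their selling plans raises the MNL guarantee for PPF from 0.080 to $0.3-\epsilon$, and gives more when supplies are unlimited. We do not prove that any of these constants is optimal. The MNL algorithms are also theoretical: they use the ellipsoid method, and the running-time exponents in Theorems 5.1 and 6.1(b) depend on $\epsilon$.

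Two questions remain open here. One is whether $1/2$ can be reached for all non-stationary instances with unlimited supplies. The other is whether supply constraints make the problem strictly harder to approximate.

## Bibliography

- Ahmadnejadsaein and El Housni (2025). Correlation gap of the optimal MNL revenue, as described in El Housni and Hennebelle (2026), Section 1.3.
- Alaei, S. (2014). Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*
- Alaei, S., Fu, H., Haghpanah, N., Hartline, J., and Malekian, A. (2012). Bayesian optimal auctions via multi- to single-agent reduction. *EC*.
- Bai, Y., El Housni, O., Rusmevichientong, P., and Topaloglu, H. (2025). Coordinated inventory stocking and assortment customization.
- Border, K. (1991). Implementation of reduced form auctions: A geometric approach. *Econometrica*.
- Braverman, M., Derakhshan, M., and Molina Lovett, A. (2022). Max-weight online stochastic matching: Improved approximations against the online benchmark. arXiv:2206.01270.
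- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.
- El Housni, O., and Hennebelle, U. (2026). A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.
- El Housni, O., and Topaloglu, H. (2023). Joint assortment optimization and customization under a mixture of multinomial logit models. *Oper. Res.*
- Fadin, M., El Housni, O., and Topaloglu, H. (2026). Joint inventory placement, assortment personalization, and order fulfillment for substitutable products. arXiv preprint.
- Feldman, J., Huang, Y., and Zhang, H. (2026). Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.
- Feng, Y., Niazadeh, R., and Saberi, A. Near-optimal Bayesian online assortment of reusable resources. arXiv:2512.06997.
- Filmus, Y., and Ward, J. (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
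- Gallego, G., Ratliff, R., and Shebalov, S. (2015). A general attraction model and sales-based linear program for network revenue management under customer choice. *Oper. Res.*
- Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Lee, J., Sviridenko, M., and Vondrák, J. (2010). Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.*
- Papadimitriou, C., Pollner, T., Saberi, A., and Wajc, D. (2021). Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261.
- Sun, S., Udwani, R., and Shen, Z.-J. M. (2025). A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.
- Topaloglu, H. (2013). Joint stocking and product offer decisions under the multinomial logit model. *Prod. Oper. Manag.*
- Udwani, R. (2025). Submodular order functions and assortment optimization. arXiv:2107.02743.

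## Appendix A: Proof of Lemma 3.1

Under a deterministic offer, each offered product has $s[i]=v_{ij}(1-|s|)$, and every other product has $s[i]=0$. Convexity of $P_j$ covers randomized offers.

Conversely, let $s\in P_j$ and $\sigma=1-|s|$. For $\theta\in[0,1]$, let $S_\theta=\{i:s[i]>\theta\sigma v_{ij}\}$. Draw $\theta$ with density $\sigma(1+\sum_{i\in S_\theta}v_{ij})$, which integrates to $\sigma+|s|=1$, and offer $S_\theta$. Product $i$ sells with probability
$$\int_0^1\sigma v_{ij}\,\mathbf 1\{i\in S_\theta\}\,d\theta=s[i].$$
Assign it to its unit $e$ with probability $s_e/s[i]$. ∎

## Appendix B: Proof of Lemma 4.3

Let $F_t$ be the distribution function of $N_t$, and let $G_t=\min\{F_t,\gamma\}$. Reading $0/0$ as $0$, set
$$a_t(x)=\frac{G_t(x)-G_t(x-1)}{F_t(x)-F_t(x-1)}.$$
Then $\mathbb E[a_t(N_t)]=\gamma$, so $\mathbb E[N_t]\le\gamma c$. The distributions are computed from
$$F_{t+1}(x)=F_t(x)-\beta_t\bigl(G_t(x)-G_t(x-1)\bigr).$$

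We show by induction that $G_t(x-1)\le\gamma F_t(x)$ for all integers $x$. This is clear for $t=1$. If $F_t(x-1)\ge\gamma$, the hypothesis forces $F_t(x)=1$, and then $F_{t+1}(x)=1$ as well. Otherwise,
$$F_{t+1}(x-1)=(1-\beta_t)G_t(x-1)+\beta_tG_t(x-2)\le\gamma\bigl[(1-\beta_t)F_t(x)+\beta_tF_t(x-1)\bigr]\le\gamma F_{t+1}(x).$$

Now suppose $a_t(x)>0$. Then $F_t(x-1)<\gamma$, so $F_t(x-k)\le\gamma^k$ for all $k\ge1$. Therefore
$$x\le\mathbb E[N_t]+\mathbb E[(x-N_t)^+]\le\gamma c+\sum_{k\ge1}\gamma^k=\gamma c+\frac1\delta-1.\qquad∎$$

## Appendix C: Proof of Lemma 5.2

Monotonicity and $\Phi(0)=0$ are immediate. Since $g$ is concave, the function $I\mapsto g(v(I))$ is submodular. So $H$ can be evaluated by submodular minimization, and the integral defining $\Phi$ is a sum over at most $nL$ profit levels.

For the upper bound, use $I=\{i:\max_\ell r_i^\ell>\theta\}$ in the definition of $H(Y^\theta)$. This gives $H(Y^\theta)\le\sum_{i\in I}g(v_i)\le2\sum_{i\in I}q_i$. Now integrate over $\theta$.

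For DR-submodularity, let $z\le z'$ and $w\ge0$. Let $I$ attain $H(z+w)$ and let $J$ attain $H(z')$. Checking one coordinate at a time shows that
$$(z+w)(I^c)+z'(J^c)\ge z\bigl((I\cap J)^c\bigr)+(z'+w)\bigl((I\cup J)^c\bigr).$$
Add the inequality $g(v(I))+g(v(J))\ge g(v(I\cap J))+g(v(I\cup J))$. We obtain
$$H(z+w)+H(z')\ge H(z)+H(z'+w).$$
The map $Y\mapsto Y^\theta$ is linear and order-preserving, so integration gives the same property for $\Phi$. ∎

## Appendix D: Proof of Lemma 5.5

By Lemma 5.2, $0\le\lambda_{jt}\Phi_j\le2n\mu$. Hence $0\le\Psi\le2nmT\mu$.

In each iteration, enumerate all feasible choices of $Q$ and of the product–warehouse pairs of the new block $B$. For each choice, each $(j,t)$, and each of the at most $(\nu+1)^p$ grid vectors $y$ on $B$, compute an estimate $\hat\Phi_{jt}(y)$ of
$$\lambda_{jt}\,\mathbb E\bigl[\Phi_j(Y_{jt}|_{M\setminus Q}+y)\bigr]$$
by simulating the current blocks. Estimate the terms of the current $\Psi$ in the same way. We require additive error at most $\eta/(8mT)$ in every estimate.

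The plan with the largest estimated potential solves the recursion $V_{T+1}=0$ and
$$V_t(X)=V_{t+1}(X)+\sum_j\max_y\Bigl\{\hat\Phi_{jt}(y)+\lambda_{jt}\sum_{e\in X}y_e\bigl[V_{t+1}(X\setminus\{e\})-V_{t+1}(X)\bigr]\Bigr\}.$$
Here $X\subseteq B$, and $y$ ranges over the grid vectors supported on $X$. Make the best move if its estimated gain exceeds $\eta/2$, and stop otherwise. In any case, stop after $\lceil8nmT\mu/\eta\rceil+1$ iterations.

When all estimates are accurate, every gain is estimated within $\eta/4$. Each accepted move then raises $\Psi$ by more than $\eta/4$, so the iteration limit does not cut the search short. At termination, no move gains more than $\eta$.

The ratio $\mu/\eta=nLT/\epsilon$ is polynomial. So, for fixed $p$, the numbers of iterations, units, and estimates are polynomial. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\epsilon$. ∎

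## Appendix E: Proof of Lemma 5.6

At each product, pair as many of its units in $M$ with its units in $O$ as possible. Do the same at each warehouse. Every unit has at most two partners, so the pairings form paths and cycles that alternate between $M$ and $O$.

For $B\subseteq O$, let $Q_B$ be the set of partners of its units, so that $|Q_B|\le2|B|$. Consider a product or warehouse with $a$ units in $M$ and $b$ units in $O$. Each unit of $B$ that is paired there displaces its partner, and at most $(b-a)^+$ units of $B$ are unpaired there. So $(M\setminus Q_B)\cup B$ has at most $\max\{a,b\}$ units there, and (1) holds.

In each component that meets $O$, list the units of $O$ in their order along the component.

- If there are at most $p$ of them, take them as one set of weight $1$.
- Otherwise, read the list cyclically and take every window of $p$ consecutive units, with weight $1/p$.

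Each unit of $O$ receives total weight $1$. The partners of a unit of $M$ are consecutive in the cyclic list, so they meet at most $p+1$ windows. That unit therefore receives weight at most $1+1/p$. ∎
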